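\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\def\dd{\mathrm{d}}

\title{Capital inertia and cooperation in a linear growth game with a noisy common externality}
\author{Claude}
\date{Autonomous unpublished manuscript}

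\begin{document}
\maketitle

\begin{abstract}
We study a game in which $N$ countries invest in polluting capital and observe each other only through a common externality with additive Brownian noise. It is a one-sector version of the growth model of Lavigne, Petit and Warin, with linear production and damages, bounded investment and no idiosyncratic noise. The admissible investment costs include the entropic and quadratic ones. Strategies are pure, and public lotteries are allowed. For small discount rates $\rho$ with $\log(1/\rho)$ below a constant times $N^2$, we prove that the Nash equilibrium is unique and within $O(1/N)$ of the mean-field equilibrium. We then compute the best welfare of a symmetric equilibrium as $\rho\to0$, uniformly in $N$. It is the value of a planner who pays a deadweight cost, proportional to $N/\sqrt{\log(1/\rho)}$, for each unit by which the carbon price is raised. This gives the exact level of patience at which symmetric equilibria begin to outperform the mean-field prediction. For fixed $N$, the social optimum is approached as $\rho\to0$, however fast capital depreciates. Without capital inertia, the same game admits no cooperation at any discount rate.
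\end{abstract}

\section{Introduction}

Mean-field games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}, replace a large strategic population by a continuum of negligible agents. Lavigne, Petit and Warin \cite{LPW} use them to describe the energy transition. In their model, countries invest in capital, capital emits, and emissions feed a common external variable subject to Brownian shocks. They expect the continuum model to approximate the game between finitely many countries, and they leave this question open.

The question is most delicate for small discount rates, which are of particular interest in climate economics. Finitely many patient countries may agree to abate, and threaten to stop if the externality rises more than expected. No such agreement can be enforced in the continuum, where a single country has no effect on the externality. One would like to know how patient the countries must be for such agreements to appear, and what they achieve when they do.

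On a fixed horizon, closed-loop Nash equilibria converge to MFG equilibria under the assumptions of Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL}, Lacker \cite{Lacker}, and Lacker and Le Flem \cite{LLF}. For ergodic costs, Cardaliaguet and Rainer \cite{CR} show that convergence fails when every individual state is observed, while Tangpi and Zhang \cite{TZ} obtain convergence results for open-loop equilibria. Here the countries react to a single noisy aggregate, and the discount rate varies with their number.

This information structure is familiar from repeated games. Green \cite{Green}, Sabourian \cite{Sab}, and Fudenberg, Levine and Pesendorfer \cite{FLP} explain why noise makes many small players behave myopically. In discrete time, patient players can cooperate by punishing bad aggregate signals, as in Green and Porter \cite{GP}. Abreu, Milgrom and Pearce \cite{AMP} express the cost of such punishments through a likelihood ratio, and Mirrlees \cite{Mir} observed that Gaussian tail events make this cost small. Sugaya and Wolitzky \cite{SW} study large populations with independent individual noise, and find that collective punishments require far more patience than individual ones. In continuous time the picture is different. Sannikov and Skrzypacz \cite{SS} prove that collusion is impossible when production is flexible and only a Brownian aggregate is observed; see also \cite{FL}. Rahman \cite{Rah} restores it by means of mediated communication.

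The model of \cite{LPW} has a feature that these repeated games lack. Emissions come from a stock of capital, so that a hidden decision keeps affecting the signal after it has been taken. We show that this is enough to make cooperation possible, and we compute how much.

\paragraph{Contributions.}
We keep from \cite{LPW} a polluting capital with depreciation rate $\delta$, a convex cost of investment, and an externality carrying a common noise. We take production and damages to be linear, investment to be bounded, and the noise to be additive with volatility $\gamma$. There is no idiosyncratic noise. We assume that the supply of investment is a convex function of its marginal value, which holds for entropic and quadratic costs. Strategies are pure and may use public lotteries. Let $U(\tau)$ be the welfare obtained when all countries invest as if they paid a price $\tau$ per unit of investment, and let $s$ be the social cost of that unit. The mean-field equilibrium corresponds to $\tau=0$ and the social optimum to $\tau=s$.

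\begin{enumerate}
\item \emph{Uniqueness} (Theorem \ref{thm:unique}). There is an explicit $c_1>0$ such that, for $3\delta e^{-c_1N^2}\le\rho\le\delta/4$, the only Nash equilibrium is the constant one with price $s/N$. Thus the mean-field model is accurate to order $1/N$ down to discount rates that are exponentially small in $N^2$.

\item \emph{The best symmetric equilibrium} (Theorem \ref{thm:main}). As $\rho\to0$, uniformly in $N\geq2$, the best welfare of a symmetric equilibrium is
\begin{equation}\label{eq:intro}
\max_{y\geq0}\Big\{U\Big(\frac sN+y\Big)-\kappa y\Big\}+o(1),
\qquad \kappa=\frac{\gamma N\delta^{3/2}}{\sqrt{\log(1/\rho)}}.
\end{equation}
If $N\to\infty$, $\rho\to0$ and $\log(1/\rho)/N^2\to\chi$, the limit exceeds the mean-field welfare exactly when $\chi$ exceeds an explicit constant (Corollary \ref{cor:mf}).

\item \emph{Efficiency for fixed $N$} (Corollary \ref{cor:fixed}). For every $N\geq2$ and every $\delta>0$, the social optimum is approached as $\rho\to0$. If the optimal investment is positive, we also obtain an exact equivalent of the loss for symmetric equilibria. In contrast, if emissions respond to investment instantly, the argument of \cite{SS} rules out cooperation for all $N$ and $\rho$ (Remark \ref{rem:SS}).
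\end{enumerate}

Formula \eqref{eq:intro} has the form found in \cite{AMP} for Poisson signals. There the likelihood ratio is part of the data. Here it results from the interplay between the Brownian noise, the lifetime of capital and the largest available punishment. To our knowledge, neither the formula nor the efficiency result was known for Brownian games with hidden capital.

The proofs use the continuation-value method of Sannikov \cite{San07}. The treatment of a hidden persistent state, through an adjoint variable and a quadratic bound on deviations, comes from contract theory \cite{Wil,San14,DS}. The main new step is to identify the largest carbon price compatible with a given distance from the best continuation value. To leading order, it is given by the Gaussian isoperimetric profile $I$. The identity $II''=-1$ enters It\^o's formula much as it does in the work of Barthe and Maurey \cite{BM}.

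Our results do not cover the nonlinear multi-sector model of \cite{LPW}, nor privately randomised strategies. Formula \eqref{eq:intro} extends to asymmetric equilibria only under one of two additional conditions, given in Theorem \ref{thm:unique}~(i) and in \eqref{eq:offset}.

\paragraph{Policy implication.}
In this model, no agreement monitored only through the state of the climate is self-enforcing, unless the countries are very patient or very few. The relevant measure of their number is $\gamma N\delta^{3/2}$. Long-lived capital therefore helps enforcement in the same way as a smaller group or a less noisy climate.

\paragraph{Structure of the paper.}
Section \ref{sec:not} fixes the notations and Section \ref{sec:model} describes the game. Section \ref{sec:analysis} contains the assumptions, the maximum principle, and the statements and proofs of the results. Section \ref{sec:ex} gives two explicit examples.

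\section{Notations}\label{sec:not}

We write $\cN$ for the standard Gaussian distribution function and $I=\cN'\circ\cN^{-1}$ for the Gaussian isoperimetric profile. The function $I$ is concave on $[0,1]$, symmetric about $1/2$, bounded by $1$, and vanishes at $0$. On $(0,1)$ it satisfies
\[
I'=-\cN^{-1},\qquad II''=-1 .
\]

\paragraph{Random processes.}
We write $\E_t$ for the conditional expectation given $\cF_t$. For a bounded c\`adl\`ag process $X$, the notation $\sup X$ stands for its essential supremum over $(t,\omega)$. We say that $X$ has \emph{drift at least} $b$ if $X-\int_0^\cdot b_t\,\dd t$ is a local submartingale. Relations between processes hold $\dd t\otimes\dd\bP$-almost everywhere.

\section{Technological investment model with $N$ countries}\label{sec:model}

\paragraph{Stochastic context.}
A \emph{set-up} is a filtered probability space $(\Omega,\cF,\F,\bP)$ carrying a real $\F$-Brownian motion $B$. The usual conditions are assumed on each bounded time interval. The filtration $\F$ is the public information. It may be larger than the filtration of $B$, which allows for public lotteries. As with the weak equilibria of \cite{LPW}, the set-up is part of the equilibrium.

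\subsection{Countries}

There are $N\geq2$ countries. A \emph{strategy} of country $i$ is an $\F$-progressive investment process $a^i$ with values in $[0,\bar a]$. Its capital follows
\[
\dd k^i_t=(a^i_t-\delta k^i_t)\,\dd t,\qquad k^i_0=0 .
\]
A country does not observe the investment or the capital of the others. Its own capital is determined by its past decisions, so conditioning on it would add no pure strategy.

\subsection{Externality and equilibrium}

\paragraph{Externality.}
Define $p$ by $\dd p_t=-\lambda p_t\,\dd t+\gamma\,\dd B_t$ and $p_0=0$. Observing $p$ is the same as observing $B$. Given a profile $a=(a^1,\dots,a^N)$, the mean emission is $e_t=\frac1N\sum_ik^i_t$. Let $\bP^a$ be the probability whose density on each $\cF_T$ is the stochastic exponential of $\gamma^{-1}\int e\,\dd B$. Under $\bP^a$,
\[
\dd p_t=(e_t-\lambda p_t)\,\dd t+\gamma\,\dd W^0_t,
\]
where $W^0=B-\gamma^{-1}\int_0^\cdot e_t\,\dd t$ is a Brownian motion. When one country deviates, the others keep the same response to the observed path of $p$. The strategies are therefore closed-loop in the externality. Expectations of integrals over $[0,\infty)$ are understood as limits over $[0,T]$.

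\paragraph{Objective of each country.}
Country $i$ maximises
\[
J^i(a)=\rho\,\E^a\Big[\int_0^\infty e^{-\rho t}\big(Ak^i_t-c(a^i_t)-Dp_t\big)\dd t\Big].
\]
Linear damages are a standard benchmark for climate agreements; see \cite{DR}. Set
\[
r=\rho+\delta,\qquad \pi(x)=\frac{Ax}{r}-c(x),\qquad s=\frac{D}{r(\rho+\lambda)},\qquad \nu=\gamma N .
\]
Integrating by parts in the equations of $k^i$ and $p$ gives
\begin{equation}\label{eq:reduced}
J^i(a)=\rho\,\E^a\Big[\int_0^\infty e^{-\rho t}\Big(\pi(a^i_t)-\frac sN\sum_{j=1}^Na^j_t\Big)\dd t\Big].
\end{equation}
Nonzero initial conditions would only add a constant. We write $\pi_N(x)=\pi(x)-sx/N$ for the part of the integrand that depends on a country's own investment.

\begin{definition}
A \emph{Nash equilibrium} is a set-up together with a profile $a$ such that no country $i$ can increase $J^i$ by changing its own strategy. It is \emph{symmetric} if $a^1=\dots=a^N$. Its \emph{welfare} is $\frac1N\sum_iJ^i(a)$.
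\end{definition}

\section{Mathematical analysis}\label{sec:analysis}

Section \ref{sec:ass} states the assumptions. Section \ref{sec:smp} shows that, in equilibrium, each country responds to an implicit carbon price. Section \ref{sec:apriori} bounds this price, and Section \ref{sec:unique} deduces uniqueness. Section \ref{sec:exist} constructs a cooperative equilibrium, which Section \ref{sec:best} shows to be asymptotically the best symmetric one. Section \ref{sec:mf} returns to the mean-field limit.

\subsection{Assumptions}\label{sec:ass}

The constants $A,D,\delta,\lambda,\gamma,\bar a$ are positive. Together with $c$, they form the \emph{data}. The data are fixed, while $N\geq2$ and $\rho\in(0,\delta]$ vary. The following assumptions hold throughout.

\paragraph{Assumptions on the investment cost.}
\begin{itemize}
\item[$i)$] The function $c\colon[0,\infty)\to\R$ is continuous and strictly convex, and $c(x)/x\to\infty$ as $x\to\infty$.
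\item[$ii)$] The supply function $\alpha(z)=\mathop{\rm argmax}_{x\geq0}\{zx-c(x)\}$ is convex on $\R$.
\item[$iii)$] The number $a_0=\alpha(A/\delta)$ satisfies $0<a_0\le\bar a$.
\end{itemize}
Assumptions $i)$ and $ii)$ hold for $c(x)=x^2/2$. They also hold for $c(x)=x+\theta x\ln x$ with $\theta>0$, which contains the entropic adjustment cost of \cite{LPW}.

\paragraph{Response to a carbon price.}
For $\tau\in\R$, define
\[
\hat a(\tau)=\mathop{\rm argmax}_{x\in[0,\bar a]}\{\pi(x)-\tau x\}=\min\{\alpha(A/r-\tau),\bar a\},
\qquad U(\tau)=\pi(\hat a(\tau))-s\,\hat a(\tau).
\]
The function $\hat a$ is Lipschitz and nonincreasing. It equals $\bar a$ up to some price $\underline\tau\le0$, and it is convex on $[\underline\tau,\infty)$. Convexity and $0\le\hat a\le a_0$ on $[0,\infty)$ give
\begin{equation}\label{eq:slope}
|\hat a'(\tau)|\le a_0/\tau\qquad\text{for a.e. }\tau>0 .
\end{equation}
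The function $\Pi(\tau)=\max_{x\in[0,\bar a]}\{\pi(x)-\tau x\}$ satisfies $\Pi'=-\hat a$. Hence
\[
(\pi\circ\hat a)'(\tau)=\tau\,\hat a'(\tau),\qquad U'(\tau)=(\tau-s)\,\hat a'(\tau).
\]
So $U$ is nondecreasing on $(-\infty,s]$, nonincreasing on $[s,\infty)$, and concave on $[\underline\tau,s]$. Moreover, there are constants $L_1\le L$ and $C_0$, depending only on the data, with the following properties:
\begin{itemize}
\item $\pi\circ\hat a$ is $L_1$-Lipschitz on $\R$, and $L_1$ does not depend on $D$;
\item $U$ is $L$-Lipschitz on $\R$;
\item the oscillation of $U$ on $[0,\infty)$ is at most $C_0/2$.
\end{itemize}

\paragraph{Three benchmarks.}
In the mean-field game, a country takes $p$ as given. Its best reply is then $\hat a(0)$ whatever $p$ is, so the mean-field equilibrium is unique and has welfare $U(0)$. By \eqref{eq:reduced}, the social optimum is the constant investment $\hat a(s)$, with welfare $U(s)$. Finally, the constant profile $a^i\equiv\hat a(s/N)$ is always a Nash equilibrium, with welfare $U(s/N)$. We call it the \emph{constant equilibrium}.

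\subsection{Stochastic maximum principle}\label{sec:smp}

Fix a profile $a$ and work under $\bP^a$. To a bounded progressive process $g$ we associate three processes $S$, $q$ and $y$. First,
\[
S_t=\E_t\int_t^\infty e^{-\rho(u-t)}g_u\,\dd u .
\]
Next, the Kunita--Watanabe decomposition defines $q$ through
\begin{equation}\label{eq:S}
\dd S_t=(\rho S_t-g_t)\,\dd t-\nu q_t\,\dd W^0_t+\dd M_t,
\end{equation}
where $M$ is a martingale orthogonal to $W^0$. Since $S$ and $g$ are bounded, It\^o's formula for $S^2$ shows that $\E_t\int_t^{t+1}q_u^2\,\dd u$ is bounded. The last process,
\begin{equation}\label{eq:y}
y_t=\E_t\int_t^\infty e^{-r(u-t)}q_u\,\dd u,
\end{equation}
is therefore bounded, and $y-\int_0^\cdot(ry_t-q_t)\,\dd t$ is a martingale. We take c\`adl\`ag versions of $S$ and $y$. The map $g\mapsto(S,q,y)$ is linear.

We denote by $(S^i,q^i,y^i)$ the processes associated with the surplus of country $i$ over the constant equilibrium,
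\[
g^i_t=\pi(a^i_t)-\frac sN\sum_ja^j_t-U(s/N).
\]

\begin{proposition}\label{prop:smp}
In every Nash equilibrium, $a^i=\hat a(s/N+y^i)$ and $S^i\geq-s\bar a/\rho$ for each $i$.
\end{proposition}

\begin{proof}
\textit{Step 1: Effect of a deviation.}
Let country $i$ use a strategy $a'$ that agrees with $a^i$ after some time $T$. The resulting change $\Delta$ in its capital solves
\begin{equation}\label{eq:Delta}
\dot\Delta_t=a'_t-a^i_t-\delta\Delta_t,\qquad\Delta_0=0 .
\end{equation}
The new probability $\bP'$ has density, with respect to $\bP^a$, the stochastic exponential of $\nu^{-1}\int\Delta\,\dd W^0$. Since $\int_0^\infty\Delta_t^2\,\dd t$ is bounded, this density is bounded in $L^2$. Under $\bP'$, the process $W^0$ has drift $\Delta/\nu$ and $M$ remains a martingale. Integrating $e^{-\rho t}S^i_t$ with \eqref{eq:S}, we find that the deviation changes $J^i$ by
\begin{equation}\label{eq:gain}
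\rho\,\E'\int_0^\infty e^{-\rho t}\big(\pi_N(a'_t)-\pi_N(a^i_t)-q^i_t\Delta_t\big)\dd t .
\end{equation}

\textit{Step 2: First-order condition.}
Let $\tilde a=\hat a(s/N+y^i)$ and $a'=a^i+\eps(\tilde a-a^i)\ind_{[0,T]}$, with $\eps\in(0,1)$. Then $\Delta=\eps\tilde\Delta$, where
\[
\tilde\Delta_u=\int_0^{u\wedge T}e^{-\delta(u-t)}(\tilde a_t-a^i_t)\,\dd t .
\]
As $\eps\to0$, the density of $\bP'$ tends to $1$ in $L^2$, uniformly in time. The quantity \eqref{eq:gain} is nonpositive. We use the concavity of $\pi_N$, divide by $\eps$, and let $\eps\to0$. By Fubini's theorem and \eqref{eq:y},
\[
\E\int_0^Te^{-\rho t}\Big(\big[\pi_N(\tilde a_t)-y^i_t\tilde a_t\big]-\big[\pi_N(a^i_t)-y^i_ta^i_t\big]\Big)\dd t\le0 .
\]
Since $\tilde a_t$ is the unique maximiser of $x\mapsto\pi_N(x)-y^i_tx$ on $[0,\bar a]$, this forces $a^i=\tilde a$.

\textit{Step 3: Lower bound.}
On any event of $\cF_t$, country $i$ may switch to $\hat a(s/N)$ from time $t$ on. Its surplus is then at least $-s\bar a$ at all later times. Hence $S^i_t\geq-s\bar a/\rho$.
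\end{proof}

The process $y^i$ is the part of the carbon price that comes from future reactions to the externality. It depends on the future volatility of $S^i$. It can thus be positive at a time when $S^i$ is maximal and has no volatility. This is the role of capital inertia.

\subsection{An a priori bound on the carbon price}\label{sec:apriori}

\begin{lemma}\label{lem:max}
Let $X$ be a bounded adapted c\`adl\`ag process with drift at least $b$. There is no $\eps_0>0$ such that $b\geq\eps_0$ on $\{X>\sup X-\eps_0\}$.
\end{lemma}

\begin{proof}
Suppose there is one. Choose $t_0$ such that $E=\{X_{t_0}>\sup X-\eps_0\}$ has positive probability. Let $\sigma$ be the first time after $t_0$ at which $X\le\sup X-\eps_0$. For $T>t_0$,
\[
\E[X_{\sigma\wedge T}\mid E]\geq\E[X_{t_0}\mid E]+\eps_0\,\E[\sigma\wedge T-t_0\mid E].
\]
As $X$ is bounded, the probability of $\{\sigma>T\}$ given $E$ tends to $0$. The upper limit of the left-hand side is then at most $\sup X-\eps_0$. This is less than $\E[X_{t_0}\mid E]$, a contradiction.
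\end{proof}

We now introduce a family of barriers. Given $0<m_0<R$ and a positive continuous function $\omega$ on $[m_0,R]$, define $H$ on $[m_0,R)$ by
\begin{equation}\label{eq:H}
H'(m)=\Big(\frac1{r\nu^2}\int_m^R\frac{\omega(z)}{z}\,\dd z\Big)^{1/2},\qquad H(m_0)=m_0H'(m_0).
\end{equation}
This function is $C^2$, increasing and strictly concave, and
\begin{equation}\label{eq:Hprop}
mH'(m)\le H(m),\qquad \frac1{2\nu^2|H''(m)|}=\frac{r\,mH'(m)}{\omega(m)} .
\end{equation}

\begin{proposition}\label{prop:barrier}
Let $(S,q,y)$ be associated with a bounded process $g$ such that $g\le w+\kappa'|y|$, for two constants $w,\kappa'\geq0$. Set $\bar S=\sup S$ and $m_t=m_0+\bar S-S_t$, and suppose that $\sup m<R$. Suppose also that, for some $\eps_0>0$,
\begin{equation}\label{eq:cond}
H'(m_t)\,(g_t-\rho\bar S)\le\Big(\delta-\frac r{\omega(m_t)}-\eps_0\Big)|y_t|
\qquad\text{whenever }|y_t|>H(m_t).
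\end{equation}
Then $|y|\le H(m)$, and
\[
\rho\bar S\le w+\kappa'm_0H'(m_0).
\]
\end{proposition}

\begin{proof}
Let $X=y-H(m)$, and apply It\^o's formula using \eqref{eq:S} and \eqref{eq:y}. Since $H$ is concave, the second-order and jump terms due to $M$ can only increase $X$. Thus $X$ has drift at least
\[
ry-q+\tfrac12\nu^2|H''(m)|q^2-H'(m)(g-\rho S).
\]
We minimise over $q$, and use \eqref{eq:Hprop} and $\bar S-S\le m$. The drift is at least
\[
ry-\Big(\frac r{\omega(m)}+\rho\Big)mH'(m)-H'(m)(g-\rho\bar S).
\]
On $\{X>0\}$ we have $mH'(m)\le H(m)<y$. By \eqref{eq:cond}, the last expression is then at least $\eps_0y\geq\eps_0H(m_0)$. Lemma \ref{lem:max} gives $\sup X\le0$. The same computation applies to $-y-H(m)$, so $|y|\le H(m)$.

It follows that $S$ has drift at least $\rho S-w-\kappa'H(m_0+\bar S-S)$. If $\rho\bar S>w+\kappa'H(m_0)$, this is bounded below by a positive constant when $S$ is close to $\bar S$. That contradicts Lemma \ref{lem:max}.
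\end{proof}

\subsection{Uniqueness of the Nash equilibrium}\label{sec:unique}

\begin{lemma}\label{lem:zero}
Let $\rho\le\delta/4$, and let $(S,q,y)$ be associated with a bounded process $g$ such that $|g|\le L'|y|$. If $\nu^2\delta^3\geq12L'^2\log(3\delta/\rho)$, then $S=0$ and $y=0$.
\end{lemma}

\begin{proof}
Suppose that $S\neq0$. Changing $g$ into $-g$ if needed, we may assume that $\bar S=\sup|S|>0$. Take
\[
m_0=\rho\bar S/\delta,\qquad R=3\bar S,\qquad\omega\equiv3 .
\]
Then $\sup m<R$ and $H'(m_0)^2=3\log(3\delta/\rho)/(r\nu^2)$, so $L'H'\le\delta/2$. Since $\delta-r/3\geq7\delta/12$, condition \eqref{eq:cond} holds with $\eps_0=\delta/12$. Proposition \ref{prop:barrier}, with $w=0$ and $\kappa'=L'$, gives $\rho\bar S\le\delta m_0/2=\rho\bar S/2$. This is impossible. Hence $S=0$, and so $q=0$ and $y=0$.
\end{proof}

\begin{theorem}\label{thm:unique}
Under the assumptions of Section \ref{sec:ass}, let $N\geq2$ and $\rho\le\delta/4$.
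\begin{itemize}
\item[(i)] If $\gamma^2N^2\delta^3\geq12L_1^2\log(3\delta/\rho)$, every Nash equilibrium is symmetric.
\item[(ii)] If $\gamma^2N^2\delta^3\geq12L^2\log(3\delta/\rho)$, the constant equilibrium is the only Nash equilibrium, on any set-up. Its investment and its welfare are within $C/N$ of those of the mean-field equilibrium, where $C$ depends only on the data.
\end{itemize}
\end{theorem}

\begin{proof}
The damage term is the same for all countries. By Proposition \ref{prop:smp},
\[
|g^i-g^j|=|\pi(a^i)-\pi(a^j)|\le L_1|y^i-y^j| .
\]
Lemma \ref{lem:zero}, applied to $g^i-g^j$, gives $y^i=y^j$ and hence $a^i=a^j$. This proves (i).

Under the condition of (ii), the equilibrium is symmetric by (i). Thus $g^1=U(s/N+y^1)-U(s/N)$ and $|g^1|\le L|y^1|$. Lemma \ref{lem:zero} gives $y^1=0$. The last claim holds because $\hat a$ and $U$ are Lipschitz.
\end{proof}

\begin{remark}[The game without inertia]\label{rem:SS}
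Suppose that $k^i_t$ is replaced by $a^i_t/\delta$, so that $\delta$ replaces $r$ in $\pi$ and $s$. Then $\Delta=(a'-a^i)/\delta$ in \eqref{eq:gain}, and Proposition \ref{prop:smp} holds with $y^i=q^i/\delta$. If $|g|\le L'|q|/\delta$, a Girsanov transformation with bounded kernel removes $g$ from \eqref{eq:S}. The process $e^{-\rho t}S_t$ becomes a bounded martingale that tends to $0$, so $S=0$. The proof above then gives uniqueness for all $N$ and $\rho$. This is the impossibility result of \cite{SS}, transposed to the present game.
\end{remark}

\subsection{Existence of a cooperative equilibrium}\label{sec:exist}

From now on $\rho<1$. We set
\[
\Lambda=\log(1/\rho),\qquad\kappa=\frac{\nu\delta^{3/2}}{\sqrt\Lambda},\qquad
\cV(\kappa')=\max_{y\geq0}\big\{U(s/N+y)-\kappa'y\big\}\quad(\kappa'\geq0).
\]
The maximum is attained in $[0,s-s/N]$. We also write
\[
f(y)=U(s/N+y)-U(s/N),\qquad w(\kappa')=\cV(\kappa')-U(s/N)\geq0 .
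\]

\begin{proposition}\label{prop:lower}
For each $\eps\in(0,1)$ there are $\eta,\rho_0>0$, depending only on $\eps$ and the data, with the following property. For all $N\geq2$ and $\rho\le\rho_0$, some symmetric Nash equilibrium has welfare at least $\cV((1+\eps)\kappa)-\rho^\eta$.
\end{proposition}

In this equilibrium the countries keep a public index $m$, which rises when the externality is higher than expected. They invest according to a price $s/N+Y(m)$. When the index reaches a distant level $m^*$, a public lottery may end the agreement.

\begin{proof}
Let $\kappa'=(1+\eps)\kappa$, and define $\eta$ by $3\eta=1-(1+\eps)^{-2}$. If $w(\kappa')\le\rho^\eta$, the constant equilibrium has the required welfare. So assume that $w(\kappa')>\rho^\eta$. Below, $C$ and $c_2$ denote positive constants that depend only on the data, and $\rho$ is taken small independently of $N$.

\medskip
\noindent\textit{Step 1: The price and the continuation value.}
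Let $y_0\geq0$ maximise $f(y)-\kappa'y$, and set
\[
w_0=f(y_0)-\frac r\delta\,\kappa'y_0 .
\]
Since $\kappa'y_0\le f(y_0)\le C_0/2$, we have, for small $\rho$,
\begin{equation}\label{eq:w0}
C_0/2\geq w_0\geq w(\kappa')-\rho C_0/\delta\geq\rho^\eta/2 .
\end{equation}
Define
\[
h=\frac1{\nu\sqrt{2r}},\qquad K=\frac{3C_0}\delta,\qquad z=\frac{\sqrt{2r\Lambda/\delta}}{1+\eps},\qquad
R=\frac K{\cN(-z)},\qquad\beta=\frac{\rho R}{w_0}.
\]
Then $h\le C$ and $R=\rho^{-1+3\eta+o(1)}$. By \eqref{eq:w0}, $R\to\infty$ and $\beta\to0$ as $\rho\to0$, uniformly in $N$.

Let $G(m)=hR\,I(m/R)$. The properties of $I$ and the choice of $z$ give
\begin{equation}\label{eq:G}
GG''=-\frac1{2r\nu^2},\qquad G'(K)=hz=\frac\delta{\kappa'},\qquad
|G'|\le G'(K)\le\frac{G(K)}K\ \text{ on }[K,R-K].
\end{equation}
For $m\in[K,3R/4]$, define
\[
Y(m)=y_0+G(m)-G(K),\qquad v(m)=\frac{w_0}\rho-(m-K),\qquad\mu(m)=f(Y(m))-\rho v(m).
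\]
For small $\rho$ we have $Y\geq y_0$ and $w_0/2\le\rho v\le w_0$. In particular $|\mu|\le C_0$. Also,
\begin{equation}\label{eq:muK}
\mu(K)=\frac r\delta\,\kappa'y_0=\frac{ry_0}{G'(K)}\geq0 .
\end{equation}
By \eqref{eq:G} and the choice of $K$,
\begin{equation}\label{eq:third}
\frac{|\mu Y'|}r\le\frac{G(K)}3 .
\end{equation}
At $m=K$ this reads $y_0\le G(K)/3$. Hence $Y\le G\le hR$.

The function $vY'+Y$ has derivative $vY''<0$. It is positive at $R/2$. At $3R/4$ it is at most $hR\big(1-\cN^{-1}(3/4)/(2\beta)\big)$, which is negative for small $\rho$. So it has a unique zero $m^*\in(R/2,3R/4)$, and
\begin{equation}\label{eq:tangent}
-Y'\le Y/v\le2h\beta\ \text{ on }[K,m^*],\qquad -Y'(m^*)=Y(m^*)/v(m^*).
\end{equation}

\medskip
\noindent\textit{Step 2: The volatility.}
Let $b=Y-\mu Y'/r$. We claim that
\begin{equation}\label{eq:b}
b(K)=0,\qquad 0\le b\le G-\frac{G(K)}3\ \text{ on }[K,m^*],\qquad b\geq c_2hR\ \text{ on }[R/8,m^*].
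\end{equation}
The first equality is \eqref{eq:muK}. The upper bound follows from \eqref{eq:third} and $y_0\le G(K)/3$. On $[R/8,3R/4]$ we have
\begin{equation}\label{eq:Ybig}
Y\geq hR\,\big(I(1/8)-I(K/R)\big),\qquad|Y'|\le Ch .
\end{equation}
Since $R\to\infty$, this gives the last inequality in \eqref{eq:b}.

It remains to check that $b\geq0$ on $[K,R/2]$, where $0\le Y'\le\delta/\kappa'$. Put $P=ry_0+\delta(Y-y_0)\geq0$. The maximality of $y_0$ gives $f(Y)-w_0\le\kappa'P/\delta$. The concavity of $Y$ gives $(m-K)Y'\le Y-y_0$. Therefore
\[
rb=rY-\rho(m-K)Y'-Y'\,\big(f(Y)-w_0\big)\geq P-\frac{\kappa'Y'}\delta P\geq0 ,
\]
which proves \eqref{eq:b}.

We can now define, on $[K,m^*]$,
\[
q=2rG\Big(1-\sqrt{1-b/G}\Big),\qquad\cL=\mu\,\partial_m+\tfrac12\nu^2q^2\,\partial_m^2 .
\]
By \eqref{eq:b}, the function $q$ is Lipschitz, $q(K)=0$, and $0\le rb\le q\le2rG$. It solves $q-q^2/(4rG)=rb$. In view of \eqref{eq:G}, we obtain the two identities
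\begin{equation}\label{eq:ident}
\cL v=\rho v-f(Y),\qquad\cL Y=rY-q .
\end{equation}

\medskip
\noindent\textit{Step 3: The strategies.}
Extend $Y$, $\mu$ and $q$ as constants to the left of $K$, and write $a^*(m)=\hat a(s/N+Y(m))$. Consider the system
\[
\left\{\begin{array}{rll}
\dd\hat k_t&=\big(a^*(m_t)-\delta\hat k_t\big)\,\dd t,&\hat k_0=0,\\[0.4em]
\dd m_t&=\mu(m_t)\,\dd t+Nq(m_t)\big(\gamma\,\dd B_t-\hat k_t\,\dd t\big)-\dd\ell_t,\quad&m_0=K.
\end{array}\right.
\]
Here $\ell$ is the continuous nondecreasing process that reflects $m$ downwards at $m^*$. The process $\hat k$ is bounded and the coefficients are Lipschitz, so there is a unique strong solution \cite{Tan}. It is a function of the observed path of $p$. Since $q=0$ and $\mu\geq0$ on $(-\infty,K]$, the index stays in $[K,m^*]$.

Let $\mathbf e$ be a standard exponential variable independent of $B$, and set
\[
\zeta=\inf\{t:\ \ell_t>v(m^*)\,\mathbf e\}.
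\]
Let $\F$ be generated by $B$ and $(\ind_{\{\zeta\le t\}})_{t\geq0}$. Then $B$ is an $\F$-Brownian motion. The process $\ind_{\{\zeta\le t\}}-\ell_{t\wedge\zeta}/v(m^*)$ is a martingale orthogonal to $B$, so it is a martingale under every $\bP^a$. The proposed strategy of each country is
\[
a_t=a^*(m_t)\ \text{ for }t<\zeta,\qquad a_t=\hat a(s/N)\ \text{ for }t\geq\zeta .
\]

\medskip
\noindent\textit{Step 4: A correction for hidden capital.}
We must rule out all deviations, including large and lasting ones. For this we need a correction near the region where $Y$ decreases. Fix a smooth nondecreasing function $\psi$ equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. Set
\[
Q(m)=\frac{4r}\delta\,h^2R\beta\,\psi(m/R),\qquad\Delta_0=\frac{2a_0}\delta .
\]
We claim that for small $\rho$, on $[K,m^*]$,
\begin{gather}
4\Delta_0Q\le Y,\qquad-\Delta_0Y'+\Delta_0^2Q'\le1,\label{eq:Q1}\\
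\cL Q+\Delta_0qQ'-\delta Q\le qY' .\label{eq:Q2}
\end{gather}
On the support of $Q$, \eqref{eq:Ybig} gives $Q/Y\le Ch\beta$. Moreover $0\le Q'\le Ch^2\beta$. With \eqref{eq:tangent}, this proves \eqref{eq:Q1}. For \eqref{eq:Q2} there are three cases.
\begin{itemize}
\item On $[K,R/8]\cup[R/4,R/2]$, the derivatives of $Q$ vanish and $qY'\geq0$.
\item On $[R/2,m^*]$, the function $Q$ is constant, and $-qY'\le2rhR\cdot2h\beta=\delta Q$.
\item On $[R/8,R/4]$, we have $qY'\geq rc_2\,\cN^{-1}(3/4)\,h^2R$. Since $\nu q\le CR$ and $|Q''|\le Ch^2\beta/R$, the left-hand side of \eqref{eq:Q2} is at most $C\beta h^2R$. We conclude because $\beta\to0$.
\end{itemize}

\medskip
\noindent\textit{Step 5: Verification.}
Let one country use an arbitrary strategy $a'$ while the others follow $a$. Define $\Delta$ by \eqref{eq:Delta}. Since $a'\geq0$ and $a\le a_0$, we have $\Delta\geq-\Delta_0$. Before $\zeta$, under the resulting probability $\bP'$,
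\[
\dd m_t=\big(\mu(m_t)+q(m_t)\Delta_t\big)\dd t+\nu q(m_t)\,\dd W'_t-\dd\ell_t ,
\]
where $W'$ is a Brownian motion. Set $\bar\Delta=\min(\Delta,\Delta_0)$ and
\[
\Psi(m,d)=v(m)-d\,Y(m)+d^2Q(m).
\]
The surplus of the deviating country is $g'_t=f(Y(m_t))\ind_{\{t<\zeta\}}+\pi_N(a'_t)-\pi_N(a_t)$. We show that
\[
Z_t=\int_0^te^{-\rho u}g'_u\,\dd u+e^{-\rho t}\,\Psi(m_t,\bar\Delta_t)\,\ind_{\{t<\zeta\}}
\]
is a supermartingale. Since $\bar\Delta$ is Lipschitz in time, It\^o's formula applies.

After $\zeta$, we have $g'\le0$, because $\hat a(s/N)$ maximises $\pi_N$.

Before $\zeta$, the reflection and the compensator of the jump at $\zeta$ together contribute $e^{-\rho t}\dd\ell_t$ times
\[
-\partial_m\Psi(m^*,\bar\Delta)-\frac{\Psi(m^*,\bar\Delta)}{v(m^*)}=-\bar\Delta^2\,\frac{Q(m^*)}{v(m^*)}\le0 .
\]
Here we used \eqref{eq:tangent}, $v'=-1$ and $Q'(m^*)=0$.

It remains to examine the coefficient of $e^{-\rho t}\dd t$ before $\zeta$. On $\{\Delta<\Delta_0\}$, by \eqref{eq:ident}, it equals
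\begin{equation}\label{eq:drift}
\mathcal R+\Delta^2\big[\cL Q+\Delta qQ'-(\rho+2\delta)Q-qY'\big],
\end{equation}
where
\[
\mathcal R=\pi_N(a')-\pi_N(a)-(Y-2\Delta Q)(a'-a).
\]
By \eqref{eq:Q2}, the bracket is at most $-\delta Q$. If $Q=0$, then $\mathcal R\le0$ by the definition of $a^*$. Otherwise, let $\tau=s/N+Y$ and $\xi=2\Delta Q$, so that $a=\hat a(\tau)$ and $|\xi|\le Y/2$. Using \eqref{eq:slope} and then \eqref{eq:Q1},
\[
\mathcal R\le\Pi(\tau-\xi)-\Pi(\tau)-\xi\,\hat a(\tau)\le\frac{\xi^2}2\cdot\frac{2a_0}Y=\frac{4a_0Q}Y\,\Delta^2Q\le\delta\Delta^2Q .
\]
Hence \eqref{eq:drift} is nonpositive.

On $\{\Delta\geq\Delta_0\}$, the time derivative of $\bar\Delta$ vanishes almost everywhere. The coefficient is then
\begin{align*}
&\big[\pi_N(a')-\pi_N(a)-(Y-2\Delta_0Q)\,\delta\Delta_0\big]
+\Delta_0^2\big[\cL Q+\Delta_0qQ'-(\rho+2\delta)Q-qY'\big]\\
&\qquad+q\,(\Delta-\Delta_0)\,\partial_m\Psi(m,\Delta_0).
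\end{align*}
The second term is nonpositive by \eqref{eq:Q2}, and the third by \eqref{eq:Q1}. For the first, the optimality of $a$ at the price $s/N+Y$ and \eqref{eq:Q1} give\[
\pi_N(a')-\pi_N(a)\le\pi_N(\hat a(s/N))-\pi_N(a)\le Y\big(\hat a(s/N)-a\big)\le a_0Y\le(Y-2\Delta_0Q)\,\delta\Delta_0 .
\]

Thus $Z$ is a bounded local supermartingale, hence a supermartingale. If $a'=a$, then $\Delta=0$, all the terms above vanish, and $Z$ is a martingale. We have $Z_0=v(K)=w_0/\rho$. Letting $t\to\infty$, the payoff of any strategy is at most $U(s/N)+w_0$, with equality for $a'=a$. The profile is therefore a Nash equilibrium. By \eqref{eq:w0}, its welfare is at least $\cV(\kappa')-\rho^\eta$ for small $\rho$.
\end{proof}

\subsection{Welfare of the best equilibrium}\label{sec:best}

For asymmetric equilibria we shall use the condition
\begin{equation}\label{eq:offset}
\pi(\bar a)-s\bar a+(N-1)\,U(s)\le N\,U(s/N).
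\end{equation}
It says that one country investing at full capacity cancels the gain from the cooperation of all the others. For a given $N$, it holds for all $\rho\le\delta$ once $\bar a$ is large enough, because $c$ is superlinear.

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:ass}, let $\eps\in(0,1)$. There are $\eta,\rho_0>0$, depending only on $\eps$ and the data, such that the following holds for all $N\geq2$ and $\rho\le\rho_0$. The supremum $\cW$ of the welfare over symmetric Nash equilibria satisfies
\[
\cV\big((1+\eps)\kappa\big)-\rho^\eta\ \le\ \cW\ \le\ \cV\big((1-\eps)\kappa\big)+\rho^\eta,
\qquad\kappa=\frac{\gamma N\delta^{3/2}}{\sqrt{\log(1/\rho)}} .
\]
If \eqref{eq:offset} holds, the supremum over all Nash equilibria satisfies the same bounds.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:lower}. For the upper bound, let $\kappa'=(1-\eps)\kappa$ and fix an equilibrium. Let $g,S,y$ be the averages over $i$ of $g^i,S^i,y^i$, and set $\bar S=\sup S$. The welfare is at most $U(s/N)+\rho\bar S$. We may therefore assume that $\rho\bar S\geq w(\kappa')$.

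\medskip
\noindent\textit{Step 1: Surplus and price.}
By Proposition \ref{prop:smp}, $g=\frac1N\sum_if(y^i)$. In particular $g\le C_0$. We claim that
\begin{equation}\label{eq:gy}
g\le w(\kappa')+\kappa'|y| .
\end{equation}
In a symmetric equilibrium, $g=f(y)$. The claim then follows from the definition of $w$ if $y\geq0$, and from $f(y)\le0$ if $y<0$.

Now consider any equilibrium, under \eqref{eq:offset}. When some country invests $\bar a$, we have $g\le0$. Otherwise all the prices $s/N+y^i$ exceed $\underline\tau$. On $[\underline\tau,\infty)$, the function $\tau\mapsto U(\tau\wedge s)$ is concave and dominates $U$. Jensen's inequality gives $g\le f\big(y\wedge(s-s/N)\big)$, and \eqref{eq:gy} follows as before.

In both cases,
\begin{equation}\label{eq:gmin}
g-\rho\bar S\le\min\{\kappa'|y|,\,C_0\}.
\end{equation}

\medskip
\noindent\textit{Step 2: Choice of the barrier.}
Take
\[
m_0=\rho^{\eps^2/40},\qquad K=\frac{12C_0}{\eps\delta},\qquad R=\frac{C_0+s\bar a+1}\rho .
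\]
By Proposition \ref{prop:smp}, $-s\bar a\le\rho S\le C_0$, so the process $m=m_0+\bar S-S$ satisfies $\sup m<R$. For small $\rho$, we have $m_0<K$ and $2K<R$. Let $\omega$ be continuous and nonincreasing, equal to $8/\eps$ on $[m_0,K]$ and to $1+\eps/4$ on $[2K,R]$. For small $\rho$,
\[
\int_{m_0}^R\frac{\omega(z)}z\,\dd z\le\frac8\eps\log\frac{2K}{m_0}+\Big(1+\frac\eps4\Big)\log\frac R{2K}
=\Big(1+\frac{9\eps}{20}\Big)\Lambda+O(1)\le\Big(1+\frac\eps2\Big)\Lambda .
\]
By \eqref{eq:H} and the definition of $\kappa$,
\begin{equation}\label{eq:kH}
\kappa'H'\le\kappa'H'(m_0)\le(1-\eps)\sqrt{1+\eps/2}\;\delta\le(1-\eps/2)\,\delta .
\end{equation}

\medskip
\noindent\textit{Step 3: Conclusion.}
We check \eqref{eq:cond} with $\eps_0=\eps\delta/12$. Suppose that $|y|>H(m)$.

If $m\le K$, then \eqref{eq:gmin} and \eqref{eq:kH} bound the left-hand side of \eqref{eq:cond} by $(1-\eps/2)\delta|y|$. On the other side, $\delta-r/\omega\geq(1-\eps/4)\delta$.

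If $m>K$, then $H'(m)\le H(m)/m<|y|/K$. The left-hand side is thus at most $C_0|y|/K=\eps\delta|y|/12$. On the other side, $\delta-r/\omega\geq\eps\delta/6$ for small $\rho$.

Proposition \ref{prop:barrier} and \eqref{eq:kH} now give $\rho\bar S\le w(\kappa')+\delta\rho^{\eps^2/40}$. This is the upper bound, after decreasing $\eta$ and $\rho_0$.
\end{proof}

A maximiser $y$ in the definition of $\cV(\kappa')$ satisfies $\kappa'y\le C_0$. Hence
\[
\cV((1-\eps)\kappa)-\cV((1+\eps)\kappa)\le\frac{2\eps C_0}{1-\eps},
\]
and Theorem \ref{thm:main} implies \eqref{eq:intro}, uniformly in $N$.

\paragraph{Interpretation of the constant $\kappa$.}
The following heuristic is not used in the proofs. Ending the agreement costs about $1/\rho$, so false alarms may occur at a rate of about $\rho$. An alarm must then lie $\sqrt{2\Lambda}$ standard deviations above the expected signal. Over its lifetime, one unit of hidden capital shifts the signal by $1/(\nu\sqrt{2\delta})$ standard deviations. It therefore raises the logarithm of the alarm rate by $\sqrt{\Lambda/\delta}/\nu$, and one unit of investment does so for a time $1/\delta$. Spending one unit of welfare on false alarms thus creates a price $\sqrt\Lambda/(\nu\delta^{3/2})=1/\kappa$.

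\subsection{Link with the mean-field game}\label{sec:mf}

Let $U_0$ and $s_0=D/(\lambda\delta)$ be the values of $U$ and $s$ at $\rho=0$. As $\rho\to0$, the function $U$ converges to $U_0$ uniformly on $[0,\infty)$. The function $\alpha$ is convex and tends to $0$ at $-\infty$, so it is strictly increasing wherever it is positive. In particular, its left derivative $\alpha'_-(A/\delta)$ is positive, and $U_0'(0+)=s_0\,\alpha'_-(A/\delta)$. We define
\[
\chi^*=\frac{\gamma^2\delta^3}{s_0^2\,\alpha'_-(A/\delta)^2} .
\]

\begin{corollary}\label{cor:mf}
Let $N\to\infty$ and $\rho\to0$ with $\log(1/\rho)/N^2\to\chi\in[0,\infty]$. Let $\cW$ be the best welfare of a symmetric equilibrium.
\begin{itemize}
\item[(i)] If $\chi\le\chi^*$, then $\cW$ converges to the mean-field welfare $U_0(0)$.
\item[(ii)] If $\chi>\chi^*$, then
\[
\cW\longrightarrow\max_{\tau\geq0}\Big\{U_0(\tau)-\frac{\gamma\delta^{3/2}}{\sqrt\chi}\,\tau\Big\}>U_0(0).
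\]
For $\chi=\infty$, the limit is the social optimum $U_0(s_0)$.
\end{itemize}
If $\chi<\gamma^2\delta^3/(12L_1^2)$, the same limits hold for the best welfare over all Nash equilibria. This range contains $\chi^*$ when $D$ is large enough.
\end{corollary}

\begin{proof}
We have $\kappa\to\gamma\delta^{3/2}/\sqrt\chi$. If $\chi=0$, then eventually $\kappa\geq L$, so that $\cV(\kappa)=U(s/N)\to U_0(0)$. If $\chi>0$, then $\cV(\kappa)$ converges to the maximum displayed in (ii), since all the maxima are attained in a bounded interval. The function $U_0$ is concave on $[0,s_0]$ and nonincreasing afterwards. This maximum therefore equals $U_0(0)$ exactly when $\gamma\delta^{3/2}/\sqrt\chi\geq U_0'(0+)$, that is, when $\chi\le\chi^*$. We conclude with \eqref{eq:intro}.

In the stated range of $\chi$, Theorem \ref{thm:unique} (i) shows that all equilibria are eventually symmetric. Finally, $L_1$ does not depend on $D$, while $\chi^*$ is proportional to $D^{-2}$.
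\end{proof}

The opposite regime, in which $N$ is fixed, should be compared with Remark \ref{rem:SS}.

\begin{corollary}\label{cor:fixed}
Fix $N\geq2$. As $\rho\to0$, the best welfare $\cW$ of a symmetric equilibrium converges to the social optimum $U_0(s_0)$. If the optimal investment $\alpha(A/\delta-s_0)$ is positive, then
\[
U(s)-\cW\ \sim\ \frac{(N-1)\,\gamma D\sqrt\delta}{\lambda\sqrt{\log(1/\rho)}} .
\]
If moreover \eqref{eq:offset} holds for all small $\rho$, the same equivalent holds for the best welfare over all Nash equilibria.
\end{corollary}

\begin{proof}
Let $\kappa'=(1\pm\eps)\kappa$, and let $y\in[0,s-s/N]$ be a maximiser for $\cV(\kappa')$. Then
\[
\kappa'y\le U(s)-\cV(\kappa')\le\kappa'(s-s/N).
\]
Since $\kappa\to0$, the first claim follows from Theorem \ref{thm:main}. It also follows that $U(s/N+y)\to U_0(s_0)$. Under the positivity assumption, $U_0$ is strictly increasing on $[0,s_0]$, so $y\to s_0(1-1/N)$. Hence $U(s)-\cV(\kappa')\sim\kappa's_0(1-1/N)$. As $\rho^\eta=o(\kappa)$, it remains to apply Theorem \ref{thm:main} and let $\eps\to0$.
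\end{proof}

\section{Explicit examples}\label{sec:ex}

Both examples are in the regime of Corollary \ref{cor:mf}, and concern the best symmetric equilibrium.

\paragraph{Quadratic cost.}
Let $c(x)=x^2/2$, and assume that $A/\delta>s_0$. Then $\chi^*=\gamma^2\delta^3/s_0^2$, and $U_0(\tau)-U_0(0)=s_0\tau-\tau^2/2$ on $[0,s_0]$. For $\chi>0$, the share of the gain from cooperation that can be sustained in the limit is
\[
\lim\frac{\cW-U_0(0)}{U_0(s_0)-U_0(0)}=\Big(1-\sqrt{\chi^*/\chi}\,\Big)_+^2 .
\]

\paragraph{Entropic cost.}
Let $c(x)=x+\theta x\ln x$. Then $\alpha(A/\delta-\tau)=a_0e^{-\tau/\theta}$, and
\[
\chi^*=\Big(\frac{\gamma\lambda\theta}{Da_0}\Big)^2\delta^5 .
\]
For $\chi>\chi^*$, the price that attains the maximum in Corollary \ref{cor:mf} is the unique $\tau\in(0,s_0]$ such that
\[
\Big(1-\frac\tau{s_0}\Big)e^{-\tau/\theta}=\sqrt{\chi^*/\chi}.
\]
It increases continuously from the mean-field price $0$, at $\chi=\chi^*$, to the social cost $s_0$, at $\chi=\infty$.

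\begin{thebibliography}{99}

\bibitem{AMP} D.~Abreu, P.~Milgrom, and D.~Pearce. Information and timing in repeated partnerships. \emph{Econometrica}, 59:1713--1733, 1991.

\bibitem{BM} F.~Barthe and B.~Maurey. Some remarks on isoperimetry of Gaussian type. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36:419--434, 2000.

\bibitem{CDLL} P.~Cardaliaguet, F.~Delarue, J.-M.~Lasry, and P.-L.~Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.

\bibitem{CR} P.~Cardaliaguet and C.~Rainer. An example of multiple mean field limits in ergodic differential games. \emph{Nonlinear Differential Equations Appl.}, 27, 2020. arXiv:1907.09785.

\bibitem{DS} P.~DeMarzo and Y.~Sannikov. Learning, termination, and payout policy in dynamic incentive contracts. \emph{Rev. Econ. Stud.}, 84:182--236, 2017.

\bibitem{DR} P.~Dutta and R.~Radner. A strategic analysis of global warming: theory and some numbers. \emph{J. Econ. Behav. Organ.}, 71:187--209, 2009.

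\bibitem{FL} D.~Fudenberg and D.~Levine. Continuous time limits of repeated games with imperfect public monitoring. \emph{Rev. Econ. Dyn.}, 10:173--192, 2007.

\bibitem{FLP} D.~Fudenberg, D.~Levine, and W.~Pesendorfer. When are nonanonymous players negligible? \emph{J. Econ. Theory}, 79:46--71, 1998.

\bibitem{Green} E.~Green. Noncooperative price taking in large dynamic markets. \emph{J. Econ. Theory}, 22:155--182, 1980.

\bibitem{GP} E.~Green and R.~Porter. Noncooperative collusion under imperfect price information. \emph{Econometrica}, 52:87--100, 1984.

\bibitem{HMC} M.~Huang, R.~Malham\'e, and P.~Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--252, 2006.

\bibitem{Lacker} D.~Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.}, 30:1693--1761, 2020.

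\bibitem{LLF} D.~Lacker and L.~Le~Flem. Closed-loop convergence for mean field games with common noise. \emph{Ann. Appl. Probab.}, 33:2681--2733, 2023.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{LPW} P.~Lavigne, Q.~Petit, and X.~Warin. Growth model with externalities for energetic transition via MFG with common external variable. arXiv:2501.11988, 2025.

\bibitem{Mir} J.~Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. \emph{Rev. Econ. Stud.}, 66:3--21, 1999.

\bibitem{Rah} D.~Rahman. The power of communication. \emph{Amer. Econ. Rev.}, 104:3737--3751, 2014.

\bibitem{Sab} H.~Sabourian. Anonymous repeated games with a large number of players and random outcomes. \emph{J. Econ. Theory}, 51:92--110, 1990.

\bibitem{San07} Y.~Sannikov. Games with imperfectly observable actions in continuous time. \emph{Econometrica}, 75:1285--1329, 2007.

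\bibitem{San14} Y.~Sannikov. Moral hazard and long-run incentives. Working paper, Princeton University, 2014.

\bibitem{SS} Y.~Sannikov and A.~Skrzypacz. Impossibility of collusion under imperfect monitoring with flexible production. \emph{Amer. Econ. Rev.}, 97:1794--1823, 2007.

\bibitem{SW} T.~Sugaya and A.~Wolitzky. Repeated games with many players. Working paper, version of April 2026.

\bibitem{Tan} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.}, 9:163--177, 1979.

\bibitem{TZ} L.~Tangpi and K.~Zhang. The convergence problem for ergodic mean field games. arXiv:2612.23040, 2026.

\bibitem{Wil} N.~Williams. Persistent private information. \emph{Econometrica}, 79:1233--1275, 2011.

\end{thebibliography}

\end{document}
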